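# Biased-Coin Covariate-Adaptive Randomization in High Dimensions: Valid Inference, No Variance Inflation and a Sharp Threshold for the Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased-coin covariate-adaptive randomization balances the specified covariates very well. In fixed dimension, however, it can inflate the variance of other covariates, its limiting variance has no known closed form, and under unequal allocation it can bias the estimated treatment effect. We show that these defects fade as the feature dimension $q$ grows, with no change to the procedure. Under a concentration condition and a Cramér-type condition on the features, we prove a central limit theorem for the imbalance of additional covariates whenever $n^d\le q\le Cn$, where $n$ is the sample size and $d>0$ is arbitrary. The variance is explicit and never exceeds that under complete randomization. When $q=o(n)$, it equals the variance after the best linear adjustment. Under unequal allocation the shift is $O(q^{-1})$. For independent-component features with an intercept it is $O(q^{-3/2})$, and this order is attained. In that model the Wald interval is valid when $n^{1/3}\ll q\ll n$, while its coverage can tend to zero when $q\ll n^{1/3}$.

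## 1 Introduction

Many covariate-adaptive randomization (CAR) procedures toss a biased coin in favor of the arm that reduces a measure of imbalance (Efron, 1971; Pocock and Simon, 1975; Hu and Hu, 2012). Ma et al. (2024) unified such procedures through a feature map, and Liu et al. (2025) treated unequal allocation. Following Tao and Zhang (2026a), we call this family imbalance-efficient CAR (IE-CAR).

Inference depends on the imbalance of variables that the procedure does not use, such as the potential outcomes. In fixed dimension, IE-CAR has three known difficulties with these variables. Their limiting variance is defined through a Poisson equation and has no known closed form (Ma et al., 2024). It can exceed the variance under complete randomization (CR), as the simulations of Zhao et al. (2024) show. Under unequal allocation their imbalance can also grow linearly in $n$, which is called the shift problem (Liu et al., 2025; Fang and Ma, 2026). The remedies of Zhang (2026), Fang and Ma (2026) and Tao and Zhang (2026b) all change the allocation rule.

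Tao and Zhang (2026a) let the feature dimension $q$ diverge. They bounded the imbalance measure of IE-CAR and of the imbalance-robust procedure (IR-CAR) of Zhang (2026). They also developed inference under IR-CAR for $q\le n^{1-\epsilon}$. They left open the behavior of additional covariates under IE-CAR, and so could give no confidence interval for it. Exact limits are known for the optimal online discrepancy when $q\asymp n$ (Fiedler et al., 2026; Jo and Lee, 2026), but these concern only the features being balanced.

This paper solves that problem for features with concentrated quadratic forms that satisfy a Cramér-type condition. We need no independence or symmetry among the features and no model for the outcomes. There are three results.

First, we prove a central limit theorem with an explicit variance for every polynomial growth rate of $q$, up to and including $q\asymp n$. Variance inflation disappears throughout this range. Second, we bound the shift and find its exact worst-case order for independent-component features. Third, we obtain confidence intervals for the treatment effect. Under unequal allocation they have a threshold at $q\asymp n^{1/3}$, and it is having too *few* covariates that can invalidate them.

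The main obstacle is the length of the experiment. The imbalance vector relaxes in about $q$ steps, whereas $n$ may be any power of $q$. A first-order approximation, such as those for stochastic gradient descent (Ben Arous et al., 2024), is therefore not accurate enough. We compare the imbalance vector with a Gaussian vector to every polynomial order, despite the discontinuous allocation rule, and then solve the Poisson equation on polynomials.

Several tools are adapted from earlier work. These are Lindeberg's method for martingales (Bolthausen, 1982), freezing coefficients to obtain Fourier decay (Fournier and Printems, 2010), concentration in terms of mean derivatives (Adamczak and Wolff, 2015), and iterated correction of a generator (Talay and Tubaro, 1990).

Section 2 sets out the framework, Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the Supplementary Material.

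## 2 Framework and Notation

### 2.1 General Framework

Units $i=1,\dots,n$ arrive in sequence with features $\phi_i=\phi(X_i)\in\mathbb R^q$ and receive assignments $T_i\in\{0,1\}$. The target proportion is $\pi\in(0,1)$, and the biased-coin probability satisfies $\pi<\rho<\min\{1,2\pi\}$. Both are fixed. Put

$$\eta_i=T_i-\pi,\qquad \Lambda_i=\sum_{r\le i}\eta_r\phi_r,\qquad b=\rho-\pi,\qquad v=\pi(1-\pi).$$

Given the past and the new unit, the IE-CAR procedure of Tao and Zhang (2026a) sets $T_{i+1}=1$ with probability

$$\pi-b\operatorname{sgn}(\Lambda_i^\top\phi_{i+1}),\qquad \operatorname{sgn}(0)=0 .$$

Each unit also carries scalar variables $Z_i$ and $W_i$, which need not be observed.

### 2.2 Notation

We write $\phi=\phi(X)$, $\bar\phi=\mathbb E\phi$ and $\Sigma=\mathbb E[\phi\phi^\top]$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ the operator norm. Positive constants $c,C$ do not depend on $n$. Let $N\sim\mathcal N(0,1)$ and $c_0=\mathbb E|N|$. For a variable $Z$, put

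$$\beta_Z=\Sigma^{-1}\mathbb E[\phi Z],\qquad \widetilde Z=Z-\beta_Z^\top\phi .$$

All statements are for sufficiently large $n$.

## 3 Imbalance-Efficient CAR Procedures

### 3.1 Theoretical Properties of Additional Covariates

**Assumption 1.** The units are i.i.d., with a law that may depend on $n$, and $n^d\le q\le Cn$ for some $d>0$.

**Assumption 2.** The eigenvalues of $\Sigma$ lie in $[c,C]$. For every $r\ge2$ and every matrix $Q$,

$$\|\phi^\top Q\phi-\operatorname{tr}(Q\Sigma)\|_{L_r}\le C_r\|Q\| .$$

**Assumption 3.** Let $\varphi$ be the characteristic function of $\phi$. There are $c>0$ and $\epsilon_0\in(0,1/8)$ such that, with $t_n=n^{1/2+\epsilon_0}/q$ and for every $K$,

$$\sup_{|t|\le t_n}\mathbb P\Big(|\varphi(t(\phi_1-\phi_2))|>1-c\min\{qt^2,1\}\Big)=O(n^{-K}).$$

A singular $\Sigma$ is handled by restricting $\phi$ to its range. Assumption 2 is a standard condition in random matrix theory, and it is stronger than the moment condition of Tao and Zhang (2026a). Assumption 3 prevents the inner products of features from lying on a coarse lattice. Section 4 verifies both for continuous, discrete and mixed covariates.

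Define deterministic matrices by $V_0=0$, $V_1=v\Sigma$ and

$$V_{i+1}=(I-2\alpha_i\Sigma)V_i+v\Sigma,\qquad \alpha_i=bc_0/s_i,\qquad s_i^2=\operatorname{tr}(\Sigma V_i).\tag{1}$$

Put

$$\sigma_Z^2=v\,\mathbb E[\widetilde Z^2]+n^{-1}\beta_Z^\top V_n\beta_Z .$$

**Theorem 3.1.** Suppose that Assumptions 1–3 hold. There are deterministic numbers $B_Z$, depending on $n$ and linearly on $Z$, with the following properties.

(i) Uniformly over $\mathbb E Z^4\le C$,

$$\frac1n\,\mathbb E\Big[\Big(\sum_{i=1}^n(T_i-\pi)Z_i-nB_Z\Big)^2\Big]=\sigma_Z^2+O(n^{-c}).$$

If $\pi=1/2$, then $B_Z=0$ and this holds uniformly over $\mathbb EZ^2\le C$.

(ii) Suppose that $\mathbb EZ^4+\mathbb EW^4\le C$ and $\mathbb EW=0$, and that $\sigma_Z^2$ and $\mathbb EW^2$ are bounded away from zero. Then

$$\left(\frac{\sum_{i}(T_i-\pi)Z_i-nB_Z}{\sqrt n\,\sigma_Z},\ \frac{\sum_iW_i}{\sqrt{n\,\mathbb EW^2}}\right)\xrightarrow{d}\mathcal N(0,I_2).$$

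(iii) We have $\sigma_Z^2\le v\,\mathbb EZ^2$ and $0\le\sigma_Z^2-v\,\mathbb E\widetilde Z^2\le C(q/n)\,\mathbb EZ^2$.

The variance under CR is $v\,\mathbb EZ^2$, so there is asymptotically no inflation. When $q=o(n)$, the variance is the one that Tao and Zhang (2026a) obtained for IR-CAR. The proof also gives $\|\Lambda_n\|^2=\{1+o_P(1)\}\operatorname{tr}V_n$, which is of order $q^2$. Thus the strong balance of IE-CAR carries no asymptotic cost in variance.

**Remark 3.1.** Suppose that $\Sigma=I$ and $4b^2c_0^2n/(vq)\to t\in(0,\infty)$. After rescaling, (1) is an Euler scheme for $x'=1-\sqrt x$. Hence the variance of the linear part of $Z$ is multiplied, relative to CR, by $y^2/t$ in the limit, where $y\in(0,1)$ solves $-2y-2\log(1-y)=t$.

### 3.2 Theoretical Properties of the Shift

We say that the features follow an *independent-component model* if

$$\phi=A(1,\xi_1,\dots,\xi_{q-1})^\top.\tag{2}$$

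Here $A$ is a $q\times q$ matrix with singular values in $[c,C]$. The $\xi_j$ are independent, with mean zero, variance one and uniformly bounded moments of each order.

**Theorem 3.2.** Suppose that Assumptions 1–3 hold and $\mathbb EZ^2\le C$.

(i) $B_Z=O(q^{-1})$.

(ii) Under (2), $B_Z=O(q^{-3/2})$.

(iii) In (2), let $A=I$ and let the $\xi_j$ be copies of a fixed variable $\xi$. Let $z(\xi)$ have a finite fourth moment and be orthogonal to $1,\xi,\xi^2$. Then, for $Z=(q-1)^{-1/2}\sum_jz(\xi_j)$,

$$q^{3/2}B_Z\longrightarrow\frac{(2\pi-1)\,b^2c_0^2}{9v}\;\mathbb E[\xi^3]\;\mathbb E[z(\xi)\xi^3].\tag{3}$$

For $\pi\ne1/2$, the limit is nonzero when, for instance, $\xi$ is a centered exponential variable and $z$ is its third orthogonal polynomial. The order in (ii) is therefore sharp.

### 3.3 Estimation of Treatment Effect

Let $Y(1),Y(0)$ be the potential outcomes and $\tau=\mathbb E[Y(1)-Y(0)]$. For arm $a$, let $n_a$, $\bar Y_a$ and $\widehat s_a^{\,2}$ be its size, sample mean and sample variance. The estimator is $\widehat\tau=\bar Y_1-\bar Y_0$. With $Y^\circ(a)=Y(a)-\mathbb EY(a)$, put

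$$\beta=\Sigma^{-1}\mathbb E\Big[\phi\Big(\frac{Y^\circ(1)}{\pi}+\frac{Y^\circ(0)}{1-\pi}\Big)\Big],\qquad
\varsigma_n^2=\frac{\operatorname{Var}Y(1)}{\pi}+\frac{\operatorname{Var}Y(0)}{1-\pi}-\beta^\top\Big(v\Sigma-\frac{V_n}{n}\Big)\beta .$$

We use the two variance estimators

$$\widehat\varsigma_{\rm CR}^2=\frac{\widehat s_1^{\,2}}{\pi}+\frac{\widehat s_0^{\,2}}{1-\pi},\qquad
\widehat\varsigma^2=\widehat\varsigma_{\rm CR}^2-v\,\widehat g^\top\widehat\Sigma^{-1}\widehat g .$$

Here $\widehat\Sigma=n^{-1}\sum_i\phi_i\phi_i^\top$, $\widehat g=\widehat g_1/\pi+\widehat g_0/(1-\pi)$ and $\widehat g_a=n_a^{-1}\sum_{T_i=a}\phi_i(Y_i-\bar Y_a)$.

**Theorem 3.3.** Suppose that Assumptions 1–3 hold, $\mathbb EY^4(a)\le C$ and $\varsigma_n^2\ge c$.

(i) Assume one of the following: $\pi=1/2$; or $n=o(q^2)$; or (2) holds and $n=o(q^3)$. Then

$$\sqrt n(\widehat\tau-\tau)/\varsigma_n\xrightarrow{d}\mathcal N(0,1).$$

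The Wald interval based on $\widehat\varsigma_{\rm CR}$ has asymptotic coverage at least nominal. If also $q=o(n)$, the interval based on $\widehat\varsigma$ has asymptotically exact coverage.

(ii) In Theorem 3.2(iii), suppose that the limit (3) is nonzero, and let $Y(1)=Y(0)=Z$. If $n/q^3$ has a finite positive limit, both intervals have limiting coverage below the nominal level. If $n/q^3\to\infty$, their coverage tends to zero.

## 4 Examples

**Proposition 4.1.** Under Assumption 1, Assumptions 2 and 3 hold in each of the following cases.

(a) *Continuous or mixed covariates.* Model (2) holds, and a fixed positive fraction of the $\xi_j$ have uniformly bounded densities.

(b) *Discrete covariates.* Model (2) holds with arbitrary components, and $q\ge n^{1/2+\epsilon}$ for some $\epsilon>0$.

(c) *Discrete covariates with generic weights.* Model (2) holds with arbitrary components and $A=\operatorname{diag}(1,\sqrt{w_1},\dots,\sqrt{w_{q-1}})$. The weight vector is any point of $[1,2]^{q-1}$ outside a set of measure $O(e^{-c\sqrt q})$.

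(d) *Dependent covariates.* $\phi=(1,X^\top)^\top$, where $X$ is centered with density $e^{-U}$ and $cI\preceq\nabla^2U\preceq CI$.

Case (a) contains the Gaussian Toeplitz design simulated by Tao and Zhang (2026a). Discrete covariates must be centered. Raw level indicators, as used in classical minimization, give $\Sigma$ an eigenvalue of order $q$. They satisfy neither our Assumption 2 nor the projection moment condition of that paper.

## 5 Conclusion

Under Assumptions 1–3, the unmodified biased coin supports standard inference under equal allocation, with an explicit variance no larger than that of CR. Under unequal allocation the same is true once $q$ is large enough. For independent components the boundary is $q\asymp n^{1/3}$.

Our results do not cover raw indicator features, features whose norm is not concentrated, or dimensions that grow more slowly than every power of $n$. When $q\asymp n$ we identify the limiting distribution, but give only a conservative interval.

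# SUPPLEMENTARY MATERIAL

## A Preliminary Results

Let $\mathcal F_i$ be the history up to unit $i$. The symbol $\mathsf E$ denotes expectation over a fresh independent unit $(\phi,Z)$, with everything else held fixed. Unless stated otherwise, $Z$ is any variable with $\mathbb EZ^2\le C$. All bounds are uniform in $Z$ and in time indices.

Write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|_{L_r}\le C_{r,\epsilon}q^\epsilon a$ for all $r$ and all $\epsilon>0$. A quantity is *negligible* if it is $\prec q^{-K}$ for every $K$. An event is *overwhelming* if its complement has negligible probability.

The relation $\prec$ is preserved by $\mathsf E$ and by maxima over polynomially many indices; recall that $n\le q^{1/d}$. For variables with polynomially bounded moments and $a\ge q^{-C}$, it is equivalent to $\{|\xi|\le q^\epsilon a\}$ being overwhelming for every $\epsilon$.

For vector or tensor martingale differences $D_r$, the Burkholder–Rosenthal inequality gives

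$$\|D_r\|\prec a\ \text{ and }\ \sum_r\mathbb E[\|D_r\|^2\mid\mathcal F_{r-1}]\prec a^2\quad\Longrightarrow\quad\Big\|\sum_rD_r\Big\|\prec a.\tag{M}$$

For symmetric $q\times q$ matrices, the same holds in operator norm with $\|\sum_r\mathbb E[D_r^2\mid\mathcal F_{r-1}]\|_{\rm op}$ as the variance. This follows from Junge and Xu (2003, Theorem 5.1) with a large Schatten exponent.

Put $\kappa_0=1$, $\kappa_1=\kappa_2=q^{-1/2}$, $\kappa_3=q^{-1}$ and $\kappa_k=q^{-k/4}$ for $k\ge4$.

**Lemma A.1.** If $\mathsf Ef^2\le1$, then

$$\|\mathsf E[f(\phi\phi^\top-\Sigma)]\|\le C,\qquad\|\mathsf E[f\phi^{\otimes k}]\|\le C_kq^{k/2}\kappa_k .$$

By duality, $\mathsf E\langle Q,\phi^{\otimes k}\rangle^2\le C_kq^k\kappa_k^2\|Q\|^2$ for every tensor $Q$.

*Proof.* Assumption 2 gives $\|y^\top\phi\|_{L_r}\le C_r\|y\|$. It also shows that

$$\mathcal G=\{\operatorname{tr}\Sigma/2\le\|\phi\|^2\le2\operatorname{tr}\Sigma\}$$

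is overwhelming. The first bound and the cases $k\le2$ follow from Cauchy–Schwarz.

For $k=3$ we may assume that $f$ vanishes off $\mathcal G$. Applying the first bound to $f$ times each coordinate of $\phi$ gives

$$\|\mathsf Ef\phi^{\otimes3}\|^2\le2\|\Sigma\|^2\|\mathsf Ef\phi\|^2+C\,\mathsf E[f^2\|\phi\|^2]\le Cq .$$

For $k\ge4$, use an independent copy $(f',\phi')$:

$$\|\mathsf Ef\phi^{\otimes k}\|^2=\mathbb E[ff'(\phi^\top\phi')^k]\le\|(\phi^\top\phi')^k\|_{L_2}\le C_kq^{k/2}.\qquad\square$$

Define

$$m_i=i\wedge q,\qquad\sigma=\frac{v\sqrt{\operatorname{tr}\Sigma}}{2bc_0},\qquad R_i=(I-2\alpha_i\Sigma)^{1/2},\qquad R_{r,i}=R_r\cdots R_{i-1},$$

with $R_{i,i}=I$. These matrices are functions of $\Sigma$, and $V_i=v\sum_{r=1}^iR_{r,i}^2\Sigma$.

**Lemma A.2.** We have

$$(1-e^{-ci/q})\sigma^2I\preceq V_i\preceq\sigma^2I,\qquad V_i\preceq iv\Sigma,\qquad2\alpha_iV_i\preceq vI .$$

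Consequently $s_i\asymp\sqrt{qm_i}$, $\|R_{r,i}\|_{\rm op}\le e^{-c(i-r)/q}$, and

$$\sum_{r=1}^i\|R_{r,i}\|_{\rm op}\,m_r^{-a}\le Cm_i^{1-a},\qquad a\in\{0,1/2\}.\tag{A.1}$$

*Proof.* Note that $\alpha_1=O(q^{-1/2})$, and that $V_i=\sigma^2I$ corresponds to $\alpha_i=v/(2\sigma^2)$. Induction in (1) then shows that $V_i$ increases, $\alpha_i$ decreases and $V_i\preceq\sigma^2I$. The inequality $V_{i+1}\succeq V_i$ is exactly $2\alpha_iV_i\preceq vI$. The bound $V_i\preceq iv\Sigma$ is immediate from (1).

Let $\sigma^2x_i$ be the least eigenvalue of $V_i$. Then $2\alpha_i\sigma^2\le vx_i^{-1/2}$, so

$$V_{i+1}\succeq\sigma^2x_iI+v(1-\sqrt{x_i})\Sigma .$$

Hence $1-x_{i+1}\le(1-c/q)(1-x_i)$. The consequences follow because $\sigma^2\asymp q$. $\square$

The central quantity is

$$g_i(Z)=\mathsf E[\operatorname{sgn}(\Lambda_i^\top\phi)Z],\qquad\text{so that}\qquad\mathbb E[\eta_{i+1}Z_{i+1}\mid\mathcal F_i]=-b\,g_i(Z).$$

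The vectors $\zeta_r=\eta_r\phi_r+b\,g_{r-1}(\phi)$ are martingale differences. Since $\eta_r^2=v+(1-2\pi)\eta_r$,

$$v_r:=\mathbb E[\eta_r^2\mid\mathcal F_{r-1}]=v-(1-2\pi)b\,g_{r-1}(1)\in[c,1].$$

Lemma A.1 gives

$$\|g_r(\phi)\|\le C,\qquad\big\|\mathbb E[\zeta_r\zeta_r^\top\mid\mathcal F_{r-1}]-v_r\Sigma\big\|\le C.\tag{A.2}$$

For a predictable matrix $Q$, every conditional $L_p$ norm of $\|Q\zeta_r\|$ is at most $C_p\|Q\|$.

## B Gaussian Approximation of the Imbalance Vector

### B.1 A First-Order Approximation

**Lemma B.1.** Let $1\le m\le q$. Let $A_r$ be deterministic symmetric matrices such that $\delta_r=\sqrt q\|A_r\|_{\rm op}$ satisfies $\max_r\delta_r^2\le C/m$ and $\sum_r\delta_r^2\le C$. Put

$$S=\sum_rA_r\zeta_r,\qquad\lambda=\sum_rv_r\operatorname{tr}(\Sigma A_r\Sigma A_r).$$

Let $f$ and its first six derivatives be bounded by 1, and put $\bar f_k=\mathbb E_Nf^{(k)}(\sqrt\lambda N)$. The following hold up to errors $O_\prec(m^{-1/2})$, the last in operator norm:

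$$\mathsf E[f(S^\top\phi)Z]=\bar f_0\,\mathbb EZ,\qquad\mathsf E[f(S^\top\phi)\phi]=\bar f_0\bar\phi+\bar f_1\Sigma S,$$

$$\mathsf E[f(S^\top\phi)\phi\phi^\top]=\bar f_0\Sigma+\bar f_1(\bar\phi S^\top\Sigma+\Sigma S\bar\phi^\top)+\bar f_2\Sigma SS^\top\Sigma .$$

If $A_r=0$ for $r\le r_0$ and $y$ is $\mathcal F_{r_0}$-measurable, then, with the same error,

$$\mathsf Ef((y+S)^\top\phi)=\mathsf E\,\mathbb E_Nf(y^\top\phi+\sqrt\lambda N).$$

*Proof.* Write $x_r=A_r\zeta_r$, and let $S_j,\lambda_j$ be the partial sums. The sequence $\lambda_j$ is predictable and bounded, and $\|S_j\|\prec1$ by (M).

Fix a bounded $\bar\lambda\in q^{-1}\mathbb Z$ and discard all increments with $\lambda_r>\bar\lambda$. Define

$$U_j^k=\mathbb E_Nf^{(k)}\Big(S_j^\top\phi+\sqrt{\bar\lambda-\lambda_j}\,N\Big).$$

For $k\le2$, we claim that

$$U_j^k=U_0^k+\sum_{r\le j}U_{r-1}^{k+1}\,x_r^\top\phi+O_\prec(m^{-1/2}).\tag{B.1}$$

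By Taylor's formula and the heat equation, the omitted terms are

$$\tfrac12\sum_rU_{r-1}^{k+2}\big\{(x_r^\top\phi)^2-(\lambda_r-\lambda_{r-1})\big\}+O_\prec\Big(\sum_r\delta_r^3\Big).$$

Given $\mathcal F_{r-1}$ and $\phi$, the expression in braces has mean $O_\prec(\delta_r^2q^{-1/2})$, by (A.2) and Assumption 2. The centered sum is $O_\prec((\sum_r\delta_r^4)^{1/2})$ by (M). This proves (B.1).

We now multiply (B.1) by $Z$, $\phi$ and $\phi\phi^\top$ in turn and apply $\mathsf E$. By Lemma A.1, the error keeps its order in each case.

For $Z$, the martingale increments are $\mathsf E[U_{r-1}^{k+1}Z\phi]^\top x_r\prec\delta_rq^{-1/2}$. Their sum is $O_\prec(q^{-1/2})$.

For $\phi$ and $k\le1$, the increments are $\mathsf E[U_{r-1}^{k+1}]\Sigma x_r+Q_rx_r$, where $Q_r$ is predictable and $\|Q_r\|\le C$. The previous case with $Z=1$, together with (M), gives

$$\mathsf E[U_j^k\phi]=U_0^k\bar\phi+U_0^{k+1}\Sigma S_j+O_\prec(m^{-1/2}).\tag{B.2}$$

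For $\phi\phi^\top$ and $k=0$, put $p_r=\mathsf E[U_{r-1}^1\phi]$. Define a symmetric three-tensor $\Psi_r$ by

$$\mathsf E[U_{r-1}^1(y^\top\phi)\phi\phi^\top]=(p_r^\top y)\Sigma+p_ry^\top\Sigma+\Sigma yp_r^\top+\Psi_r[y].$$

Lemma A.1 gives $\|\Psi_r[y]\|\le C\|y\|$, so $\|\Psi_r[x_r]\|\prec m^{-1/2}$. By symmetry, for a unit vector $y$,

$$y^\top\mathbb E[\Psi_r[x_r]^2\mid\mathcal F_{r-1}]\,y=\mathbb E[\|\Psi_r[y]x_r\|^2\mid\mathcal F_{r-1}]\le C\delta_r^2/q .$$

The matrix form of (M) yields $\|\sum_r\Psi_r[x_r]\|_{\rm op}\prec m^{-1/2}$. Also $\sum_rp_r^\top x_r\prec q^{-1/2}$.

In the other two terms, substitute (B.2) for $p_r$. By (M), this costs $O_\prec(m^{-1/2})$. Then use

$$\sum_r(S_{r-1}x_r^\top+x_rS_{r-1}^\top)=SS^\top-\sum_rx_rx_r^\top .$$

In operator norm, the last sum has increments $O_\prec(1/m)$, compensator $O(1/q)$ and variance $O(1/(mq))$. It is therefore $O_\prec(1/m)$.

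These estimates hold simultaneously for the $O(q)$ values of $\bar\lambda$. Choosing $0\le\bar\lambda-\lambda\le1/q$ proves the first three assertions. The last follows from the argument for $Z=1$, with $y+S_j$ in place of $S_j$. $\square$

### B.2 Removal of the Discontinuity

**Lemma B.2.** For each $\epsilon\in(0,1)$, the quantity $\mathsf E[Ze^{\mathrm it\Lambda_i^\top\phi}]$ is negligible, uniformly over $i\ge q^\epsilon$ and $q^\epsilon/s_i\le|t|\le t_n$.

*Proof.* Put $l=\lceil\log^2q/\min\{qt^2,1\}\rceil$ and $j=i-l$. By Lemma A.2, $l\le m_iq^{-3\epsilon/4}$.

Generate the assignments from independent uniform variables. For $j<r\le i$, let $\eta_r^*$ be obtained from the same uniform variable as $\eta_r$, but with $\Lambda_j$ in place of $\Lambda_{r-1}$.

*Step 1: mismatches are rare.* Let $m=\lceil lq^{\epsilon/2}\rceil$, $y=\Lambda_{j-m}/\sqrt{qm}$ and $S=\sum_{j-m<r\le j}\zeta_r/\sqrt{qm}$. By (A.2) and (M),

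$$\Lambda_j/\sqrt{qm}=y+S+O(\sqrt{m/q}),\qquad\|\Lambda_{r-1}-\Lambda_j\|\prec\sqrt{ql}.$$

A mismatch at $r$ requires $|\Lambda_j^\top\phi_r|\le|(\Lambda_{r-1}-\Lambda_j)^\top\phi_r|$. Outside an event of negligible probability, it therefore requires

$$|(y+S)^\top\phi_r|\le\varrho:=q^{-\epsilon/30}.$$

Apply the last assertion of Lemma B.1 to a smooth bump of width $O(\varrho)$. Here $\lambda\asymp1$, so

$$\mathbb P(\eta_r\ne\eta_r^*\mid\mathcal F_{r-1})\prec\varrho+\varrho^{-6}m^{-1/2}\le2\varrho.\tag{B.3}$$

*Step 2: frozen sums.* Let $\Lambda^*=\Lambda_j+\sum_{j<r\le i}\eta_r^*\phi_r$. Given $\mathcal F_j$, the summands are independent. The law of each dominates $\pi-b$ times the law of $(1-\pi)\phi$. Its characteristic function at $x$ therefore has modulus at most

$$1-(\pi-b)\{1-|\varphi((1-\pi)x)|\}.$$

With two fresh units,

$$\mathbb E\big|\mathsf E[Ze^{\mathrm it\Lambda^{*\top}\phi}]\big|^2\le\mathsf E\Big[|ZZ'|\,\big|\mathbb E_{\Lambda^*}e^{\mathrm it\Lambda^{*\top}(\phi-\phi')}\big|\Big].$$

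By Assumption 3 and the choice of $l$, the last factor is at most $e^{-c\log^2q}$ on an overwhelming event. Hence $\mathsf E[Ze^{\mathrm it\Lambda^{*\top}\phi}]$ is negligible.

By Hölder's inequality, this needs only $\|Z\|_{L_{3/2}}\le C$. It remains true if a bounded number of specified $\eta_r^*$ are replaced by specified constants.

*Step 3: the case $l\le\varrho^{-1/2}$.* By (B.3), the probability of $K$ or more mismatches is $O(\varrho^{K/4})$. Otherwise $\Lambda_i$ equals one of at most $(2l+1)^K$ modified frozen sums covered by Step 2. Since $K$ is arbitrary, the assertion follows.

*Step 4: the case $l>\varrho^{-1/2}$.* Now $qt^2<1$, so $|t|\prec(ql)^{-1/2}$. The difference $D=\Lambda_i-\Lambda^*$ has compensator $O(l)$. By (B.3) and (M), its martingale part is $O_\prec(\sqrt q+\sqrt{ql\varrho})$. Hence $|t|\|D\|\prec\varrho^{1/4}$.

Taylor's formula gives

$$\mathsf E[Ze^{\mathrm it\Lambda_i^\top\phi}]=\sum_{k<K}\frac{(\mathrm it)^k}{k!}\Big\langle D^{\otimes k},\mathsf E[Z\phi^{\otimes k}e^{\mathrm it\Lambda^{*\top}\phi}]\Big\rangle+O_\prec(\varrho^{K/4}).$$

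Each tensor entry is negligible by Step 2, and $K$ is again arbitrary. $\square$

By a diagonal argument, there is a sequence $\omega$ with $\log q\le\omega=q^{o(1)}$ such that Lemma B.2 holds with $\omega$ in place of $q^\epsilon$.

Take an even Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\psi_1$ be its convolution with $\operatorname{sgn}$, and put $\psi(z)=\psi_1(\omega z)$. Every fixed derivative of $\psi$ is $O_\prec(1)$.

We claim that, for $i\ge\omega$,

$$g_i(Z)=\mathsf E[\psi(\Lambda_i^\top\phi/s_i)Z]+O_\prec(\varepsilon_i),\qquad\varepsilon_i=\frac1{t_ns_i},\tag{B.4}$$

and that the same holds with the vector $\phi$ in place of $Z$.

First, $\psi_1(t_nz/2)-\psi(z/s_i)$ has a Fourier transform bounded by $C/|t|$ and supported in $\omega/s_i\le|t|\le t_n$. Its contribution is negligible by Lemma B.2.

Second, $|\operatorname{sgn}(z)-\psi_1(z/2)|\le h(z)$, where $h$ is a multiple of the convolution of $(1+|z|)^{-2}$ with the Fejér kernel. The Fourier transform of $h$ is bounded and supported in $[-1,1]$, so

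$$\mathsf E[|Z|h(t_n\Lambda_i^\top\phi)]\le\frac C{t_n}\int_{|t|\le t_n}\big|\mathsf E[|Z|e^{\mathrm it\Lambda_i^\top\phi}]\big|\,dt\prec\varepsilon_i .$$

For the vector version, use $\mathsf E[h\,|y^\top\phi|]\le C_r(\mathsf Eh)^{1-1/r}$ for unit vectors $y$ and large $r$. This proves the claim.

Note that $\varepsilon_i\le Cm_i^{-1/2}$ and $\sum_{i\le n}\varepsilon_i\le Cn^{1/2-\epsilon_0}$.

Let $\mathrm{He}_k$ be the Hermite polynomials and $a_k=\mathbb E[\operatorname{sgn}(N)\mathrm{He}_k(N)]/k!$. Then $a_1=c_0$, $a_3=-c_0/6$, and $a_k=0$ for even $k$. Taking Fourier transforms shows that, for $\lambda\asymp1$,

$$\mathbb E\psi^{(k)}(\sqrt\lambda N)=k!\,a_k\lambda^{-k/2}+O(e^{-c\omega^2}).\tag{B.5}$$

### B.3 Linearization Uniformly in Time

Put $\mu_i=\sum_{r\le i}R_{r,i}\zeta_r$ and $\Delta_i=\Lambda_i-\mu_i$. Then

$$\Delta_i=-\sum_{1\le r<i}R_{r+1,i}\,e_r,\qquad e_r=b\,g_r(\phi)-(I-R_r)\Lambda_r.\tag{B.6}$$

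**Lemma B.3.** For $1\le i\le n$,

$$\|\Delta_i\|\prec m_i^{1/2},\qquad\|e_i\|\prec m_i^{-1/2},\qquad g_i(Z)\prec m_i^{-1/2}.$$

*Proof.* Lemma B.1 applies to $u_i=\mu_i/s_i$ with $m=m_i$. Denote the corresponding $\lambda$ by $\lambda^{(i)}$. Then $\lambda^{(i)}\asymp1$ and

$$|\lambda^{(i)}-1|\le\frac C{m_i}\sum_{r\le i}\|R_{r,i}\|_{\rm op}|g_{r-1}(1)|.\tag{B.7}$$

By (M), $\|u_i\|\prec1$ and $y^\top u_i\prec q^{-1/2}\|y\|$ for deterministic $y$. For $r\le j$ and a deterministic function $Q$ of $\Sigma$, we also have

$$\mu_j^\top Q\mu_r=\sum_{l\le r}v_l\operatorname{tr}(\Sigma R_{l,j}QR_{l,r})+O_\prec(q\sqrt{m_j}\,\|Q\|_{\rm op}).\tag{B.8}$$

To see this, take $\|Q\|_{\rm op}=1$ and expand in the $\zeta_l$. By (A.2), the conditional means of the diagonal terms give the displayed sum, up to $O(\sqrt q\,m_j)$. By (M), the centered diagonal terms sum to $O_\prec(q\sqrt{m_j})$. The off-diagonal terms, grouped by their larger index, sum to $O_\prec(\sqrt q\,m_j)$.

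Fix a small $\epsilon$. Work on the overwhelming event where the polynomially many instances used below of these estimates, Lemma B.1 and (B.4) all hold with a factor $q^\epsilon$. The following induction is deterministic. Within it, $\prec$ stands for a factor $q^{C\epsilon}$ with $C$ independent of $i$.

We have $\Delta_1=0$. Suppose that $\|\Delta_r\|/s_r\le q^{-1/3}$ for all $r<i$, and put $\theta_r=u_r^\top\Sigma\Delta_r/s_r$.

Expand (B.4) to first order about $u_r$. Apply Lemma B.1 to $\psi$ and $\psi'$, and use (B.5) and $I-R_r=\alpha_r\Sigma+O(\alpha_r^2)$. For $r<i$ and $\lambda=\lambda^{(r)}$, this gives

$$g_r(1)=c_0\lambda^{-1/2}\bar\phi^\top\Delta_r/s_r+O_\prec(m_r^{-1/2}),\tag{B.9}$$

$$e_r=bc_0\big\{(\lambda^{-1/2}-1)\Sigma\Lambda_r/s_r-\lambda^{-3/2}\theta_r\Sigma u_r\big\}+O_\prec(m_r^{-1/2}).\tag{B.10}$$

Both statements are trivial for $r<\omega$.

By (B.9) and (B.7), $\lambda^{(r)}-1\prec m_r^{-1/2}+q^{-1/3}$. So $e_r$ is a scalar $O_\prec(1)$ times $\Sigma u_r$, plus $O_\prec(m_r^{-1/2})$. The bound on $y^\top u_r$, (B.6) and (A.1) then give $\bar\phi^\top\Delta_r\prec m_r^{1/2}$.

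Returning to (B.9), (B.7) and (B.10), we obtain

$$g_r(1)\prec m_r^{-1/2},\qquad e_r=-\alpha_r\theta_r\Sigma\mu_r+O_\prec(m_r^{-1/2}).\tag{B.11}$$

Substitute this into (B.6). For $j\le i$,

$$\theta_j=\sum_{r<j}k_{jr}\theta_r+O_\prec(q^{-1/2}),\qquad k_{jr}=\alpha_r\,\mu_j^\top\Sigma R_{r+1,j}\Sigma\mu_r/s_j^2 .$$

By (B.11), we may replace $v_l$ by $v$ in (B.8). Since $2\alpha_rV_r\preceq vI$ and $s_j^2=v\sum_{r\le j}\operatorname{tr}(\Sigma^2R_{r,j}^2)$,

$$\sum_{r<j}|k_{jr}|\le\frac1{s_j^2}\sum_{r<j}\alpha_r\operatorname{tr}(\Sigma^2R_{r+1,j}^2R_rV_r)+O_\prec(q^{-1/2})\le\frac12+O_\prec(q^{-1/2}).$$

It follows that $\max_{j\le i}|\theta_j|\prec q^{-1/2}$. Hence $\|e_r\|\prec m_r^{-1/2}$ for $r<i$, and $\|\Delta_i\|\prec m_i^{1/2}$. In particular $\|\Delta_i\|/s_i\le q^{-1/3}$, which closes the induction.

Finally, by (B.4) and Lemma B.1,

$$g_i(Z)=\mathsf E[\psi(u_i^\top\phi)Z]+O_\prec(m_i^{-1/2})\prec m_i^{-1/2}.\qquad\square$$

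Lemma B.3 and (B.8) also give $\|\Lambda_n\|^2=\operatorname{tr}V_n+O_\prec(q^{3/2})$.

### B.4 Comparison to All Orders

Put $w_i=\Lambda_i/\sigma$ and $i_0=\lceil q\log^2q\rceil$.

**Lemma B.4.** Fix $L\ge3$. Let $F:\mathbb R^q\to\mathbb R$ be smooth, with $\sup_w\|\nabla^kF(w)\|\le M$ for $L\le k\le3L$. Then

$$F(w_i)\prec\Gamma:=\sum_{k<L}\|\mathbb E\nabla^kF(G)\|+qM,\qquad G\sim\mathcal N(0,V_i/\sigma^2).$$

For $i\ge i_0$, one may instead take $G\sim\mathcal N(0,I)$.

*Proof.* Since $\|\Delta_i/\sigma\|\prec1$, Taylor's formula reduces the claim to $\|\nabla^kF(\mu_i/\sigma)\|\prec\Gamma$ for $k<L$.

Put $x_r=R_{r,i}\zeta_r/\sigma$ and $\Omega_r=vR_{r,i}^2\Sigma/\sigma^2$. Define

$$\Phi_r^k=\mathbb E_{G_r}\nabla^kF\Big(\sum_{l\le r}x_l+G_r\Big),\qquad G_r\sim\mathcal N\Big(0,\sum_{r<l\le i}\Omega_l\Big).$$

We show that $\max_r\|\Phi_r^k\|\prec\Gamma$ by downward induction on $k$. For $L\le k\le3L$ this is the hypothesis.

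For $k<L$, interpolate the mean and covariance linearly between steps $r-1$ and $r$. Differentiation along this path acts as $x_r^\top\nabla-\frac12\operatorname{tr}(\Omega_r\nabla^2)$. Hence

$$\Phi_r^k-\Phi_{r-1}^k=\sum_{1\le a+a'<L}\frac{(-1/2)^{a'}}{a!\,a'!}\,\Phi_{r-1}^{k+a+2a'}[x_r^{\otimes a}\otimes\Omega_r^{\otimes a'}]+O_\prec(M\|R_{r,i}\|_{\rm op}).$$

The remainders sum to $O_\prec(qM)$.

We use the induction hypothesis, Lemma A.1, $\|g_{r-1}(\phi)\|\le C$ and $\|\Omega_r\|\le Cq^{-1/2}\|R_{r,i}\|_{\rm op}$. Each displayed term is $O_\prec(\Gamma)$ and has conditional variance $O_\prec(\Gamma^2\|R_{r,i}\|_{\rm op}/q)$. Its conditional mean is zero if $a=1$. The mean is $O_\prec(\Gamma\|R_{r,i}\|_{\rm op}/q)$ if $a+2a'\ge3$.

The two remaining terms, $(a,a')=(2,0)$ and $(0,1)$, have combined conditional mean

$$\tfrac12\Phi_{r-1}^{k+2}\big[\mathbb E(x_rx_r^\top\mid\mathcal F_{r-1})-\Omega_r\big]\prec\Gamma\|R_{r,i}\|_{\rm op}(qm_r)^{-1/2},$$

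by (A.2) and Lemma B.3. Now (A.1), (M) and $\|\Phi_0^k\|\le\Gamma$ complete the induction.

If $i\ge i_0$, then $\|I-V_i/\sigma^2\|\le1$ by Lemma A.2. Taylor's formula in the covariance then bounds $\Gamma$ by a constant times its value for $\mathcal N(0,I)$. $\square$

Let $\|\cdot\|_G$ and $\langle\cdot,\cdot\rangle_G$ refer to $L_2(\mathcal N(0,I))$. Write $\hat\phi=\phi/\|\phi\|$. Expectations involving $\hat\phi$ are restricted to $\mathcal G$. Fix an integer $J\ge7$ with $q^{-J/4}\le1/n$, and define the odd polynomial

$$F_Z(w)=\sum_{j\le J}a_j\,\mathsf E[\mathrm{He}_j(\hat\phi^\top w)Z].$$

**Lemma B.5.**

(i) For $i\ge q^{3/4}$, $\;g_i(Z)=c_0\mathbb E[Z\phi]^\top\Lambda_i/s_i+O_\prec(q^{-5/8}+\varepsilon_i)$.

(ii) For $i\ge i_0$ and polynomials $H$ of bounded degree, $H(w_i)\prec\|H\|_G$.

(iii) For $i\ge i_0$, $\;g_i(Z)=F_Z(w_i)+O_\prec(n^{-1/2-\epsilon_0})$.

*Proof.* Let $F(w)=\mathsf E[\psi(\sigma w^\top\phi/s_i)Z]$. By (B.4), $g_i(Z)=F(w_i)+O_\prec(\varepsilon_i)$. By Lemma A.1,

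$$\sup_w\|\nabla^kF(w)\|\prec(q/m_i)^{k/2}\kappa_k .$$

For (i), subtract the stated linear function from $F$ and apply Lemma B.4 with $L=16$. Derivatives of even order have Gaussian mean zero. Those of odd order $k\ge3$ are $O_\prec(q^{-5/8})$. For $k=1$, use (B.5) and $\phi^\top V_i\phi/s_i^2=1+O_\prec(q^{-1/2})$. The mean gradient is then $O_\prec((qm_i)^{-1/2})$.

Part (ii) is Lemma B.4 with $M=0$.

For (iii), apply Lemma B.4 to $F-F_Z$ with $L=J+5$. By (B.5), the mean derivatives of order at most $J$ are negligible. The remaining terms are $O_\prec(q^{-J/4})$. $\square$

## C Proofs of the Main Results

### C.1 The Poisson Equation

Put $\ell=\|\phi\|/\sigma$ and $\ell_*=2bc_0/v$. By Assumption 2, $\ell-\ell_*=O(q^{-1/2})$ in every $L_r$. Let $\partial=\hat\phi^\top\nabla$. Its Gaussian adjoint is $\partial^*=\hat\phi^\top w-\partial$.

Given the past and the new unit, $\eta_{i+1}^k$ has mean $\mathsf m_k-b\,\mathsf d_k\operatorname{sgn}(w_i^\top\phi_{i+1})$, where

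$$\mathsf m_k=\pi(1-\pi)^k+(1-\pi)(-\pi)^k,\qquad\mathsf d_k=(1-\pi)^k-(-\pi)^k .$$

For a polynomial $H$, define

$$\mathcal LH=q\sum_{k\ge1}\frac1{k!}\,\mathsf E\Big[\ell^k\Big\{\mathsf m_k-b\,\mathsf d_k\sum_{j\le J}a_j\mathrm{He}_j(\hat\phi^\top w)\Big\}\partial^kH\Big].$$

Throughout, degrees are bounded and constants may depend on them.

Expand $H(w_{i+1})$ about $w_i$. Apply Lemma B.5(iii) to the entries of $\phi^{\otimes k}$, and Lemma B.5(ii) to those of $\nabla^kH$. For $i\ge i_0$, this gives

$$q\,\mathbb E[H(w_{i+1})-H(w_i)\mid\mathcal F_i]=\mathcal LH(w_i)+O_\prec(qn^{-1/2-\epsilon_0}\|H\|_G).\tag{C.1}$$

Multiplication by $\mathrm{He}_r(\hat\phi^\top w)$ equals $\sum_j\binom rj(\partial^*)^j\partial^{r-j}$. Therefore

$$\mathcal L=\sum_{j\ge0,\,k\ge1}\mathcal T_{jk},\qquad\mathcal T_{jk}=q\,\mathsf E[c_{jk}(\ell)(\partial^*)^j\partial^k],$$

where the $c_{jk}$ are fixed polynomials. Direct calculation gives

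$$c_{01}=c_{21}=0,\qquad c_{11}=-bc_0\ell,\qquad c_{22}=\tfrac12bc_0\ell,$$

$$c_{02}=\tfrac v2\ell(\ell-\ell_*),\qquad c_{03}(\ell_*)=-\tfrac1{12}(1-2\pi)v\ell_*^3 .$$

By Lemma A.1, $\mathsf E\|\partial^kH\|_G^2\le C\kappa_k^2\|H\|_G^2$. Moreover,

$$\langle H',\mathcal T_{jk}H\rangle_G=q\,\mathsf E[c_{jk}(\ell)\langle\partial^jH',\partial^kH\rangle_G].\tag{C.2}$$

So $\mathcal T_{jk}$ has norm $O(q\kappa_j\kappa_k)$. For $\mathcal T_{02}$, the factor $\ell-\ell_*$ improves this to $O(1)$.

We can thus write $\mathcal L=\mathcal D+\mathcal B+\mathcal R$, where:

- $\mathcal D=\mathcal T_{11}+\mathcal T_{22}$ is self-adjoint and preserves each Hermite degree;
- $\mathcal B=\mathcal T_{12}+\sum_{k\ge2}\mathcal T_{0k}$ is bounded and strictly lowers the degree;
- $\mathcal R$ has norm $O(q^{-1/2})$.

**Lemma C.1.** If $H$ has Gaussian mean zero, then $-\langle H,\mathcal DH\rangle_G\ge c\|H\|_G^2$.

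*Proof.* Take $\|H\|_G=1$ and put $\mathcal E=\mathbb E_G[\nabla H^\top\Sigma\nabla H]\asymp1$. By (C.2),

$$-\langle H,\mathcal DH\rangle_G=qbc_0\,\mathsf E\Big[\ell\Big(\|\partial H\|_G^2-\tfrac12\|\partial^2H\|_G^2\Big)\Big].$$

The event $|\ell/\ell_*-1|\le q^{-1/4}$ is overwhelming. Thus $\mathsf E\|\partial H\|_G^2=\{1+o(1)\}\mathcal E/\operatorname{tr}\Sigma$. By Assumption 2,

$$\mathsf E\|\partial^2H\|_G^2\le\{1+o(1)\}\,\frac{(\|\operatorname{tr}(\Sigma\nabla^2H)\|_G+C)^2}{(\operatorname{tr}\Sigma)^2}.$$

The Ornstein–Uhlenbeck operator $\operatorname{tr}(\Sigma\nabla^2)-w^\top\Sigma\nabla$ is bounded on polynomials of bounded degree. By Cauchy–Schwarz and Gaussian hypercontractivity,

$$\|w^\top\Sigma\nabla H\|_G^2\le\mathbb E_G[(w^\top\Sigma w)(\nabla H^\top\Sigma\nabla H)]\le\mathcal E\operatorname{tr}\Sigma+C\sqrt q .$$

Hence $\mathsf E\|\partial^2H\|_G^2\le\{1+o(1)\}\mathcal E/\operatorname{tr}\Sigma$. The factor $1/2$ gives the result. $\square$

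Given a polynomial $F$, use Lemma C.1 to solve from the top degree downward. This gives a unique constant $\nu_0(F)$ and a unique mean-zero polynomial $H$, of no larger degree, such that

$$F=\nu_0(F)-(\mathcal D+\mathcal B)H,\qquad|\nu_0(F)|+\|H\|_G\le C\|F\|_G .$$

Thus $F=\nu_0(F)-\mathcal LH+\mathcal RH$. Repeat the construction with $\mathcal RH$ in place of $F$, for $J$ rounds in all.

We obtain a linear functional $\nu$ and polynomials $H,F'$ of bounded degree such that

$$F=\nu(F)-\mathcal LH+F',\qquad|\nu(F)-\nu_0(F)|\le Cq^{-1/2}\|F\|_G,\tag{C.3}$$

with $\|H\|_G\le C\|F\|_G$ and $\|F'\|_G\le Cn^{-2}\|F\|_G$.

Two properties will be used. First, $\nu_0$ vanishes on homogeneous linear functions, because $\mathcal B$ does. Second, if $\pi=1/2$, then $\mathsf m_k=0$ for odd $k$ and $\mathsf d_k=0$ for even $k$. Every $\mathcal T_{jk}$ then preserves parity, so $\nu$ vanishes on odd polynomials.

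By Lemmas A.1 and B.5(ii), $H(w_{i+1})$ is $O_\prec(\|H\|_G)$ and has conditional variance $O_\prec(\|H\|_G^2/q)$. Summing (C.1) and using (C.3) and (M), we get

$$\sum_{i_0\le i<n}\{F(w_i)-\nu(F)\}\prec q\|F\|_G\big(1+\sqrt{n/q}+n^{1/2-\epsilon_0}\big).\tag{C.4}$$

### C.2 Proof of Theorem 3.1

The degree-$j$ part of $F_{\widetilde Z}$ has norm at most $C\|\mathsf E[\widetilde Z\hat\phi^{\otimes j}]\|$. Write

$$\mathsf E[\widetilde Z\hat\phi^{\otimes j}]=(\operatorname{tr}\Sigma)^{-j/2}\,\mathsf E[f_j\phi^{\otimes j}],\qquad f_j=\widetilde Z(\ell_*/\ell)^j\,\mathbb I_{\mathcal G}.$$

Since $\mathbb E[\widetilde Z\phi]=0$, Hölder's inequality gives

$$\|\mathsf E[f_j\phi]\|\le Cq^{-1/2}.\tag{C.5}$$

Use (C.5) for $j=1$ and Lemma A.1 for odd $j\ge3$. This yields $\|F_{\widetilde Z}\|_G\le C/q$. Define

$$B_Z=-b\,\nu(F_{\widetilde Z}).$$

Then $B_Z=O(1/q)$, and $B_Z=0$ when $\pi=1/2$.

Split the time axis at $q^{3/4}$ and $i_0$. Use Lemma B.3 on the first range, Lemma B.5(i) on the second, and Lemma B.5(iii) with (C.4) on the third. We obtain

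$$\sum_{i<n}\{b\,g_i(\widetilde Z)+B_Z\}\prec q^{3/8}+\sqrt{n/q}+n^{1/2-\epsilon_0}.$$

For a deterministic unit vector $y$ and $r\ge q^{3/4}$, Lemma B.5(i) with $Z=y^\top\phi$ gives $y^\top e_r\prec q^{-5/8}+\varepsilon_r$. For smaller $r$, use Lemma B.3. By (B.6) and (A.1),

$$\beta_Z^\top\Delta_n\prec q^{3/8}+n^{1/2-\epsilon_0}.$$

Put $Z^{(i)}=\widetilde Z+\beta_Z^\top R_{i,n}\phi$ and $D_i=\eta_iZ_i^{(i)}+b\,g_{i-1}(Z^{(i)})$. The $D_i$ are martingale differences. Since $\sum_i\eta_iZ_i=\sum_i\eta_i\widetilde Z_i+\beta_Z^\top(\mu_n+\Delta_n)$, we have

$$\sum_{i=1}^n\eta_iZ_i=nB_Z+\sum_{i=1}^nD_i+O_\prec(n^{1/2-c}).\tag{C.6}$$

So far only $\mathbb EZ^2\le C$ has been used.

With bounded fourth moments, Lemma B.3 applies to $(Z^{(i)})^2$ and $Z^{(i)}W$. It gives

$$\mathbb E[D_i^2\mid\mathcal F_{i-1}]=v\,\mathbb E(Z^{(i)})^2+O_\prec(m_i^{-1/2}),\qquad\mathbb E[D_iW_i\mid\mathcal F_{i-1}]\prec m_i^{-1/2}.$$

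If $\pi=1/2$, then $\eta_i^2=v$, and the first relation needs only second moments.

Now $v\sum_i\mathbb E(Z^{(i)})^2=n\sigma_Z^2$ and $\sum_im_i^{-1/2}=O(n^{1-c})$. This proves (i). Bounded fourth moments imply Lyapunov's condition, so the martingale central limit theorem gives (ii). Part (iii) follows from $V_n\preceq nv\Sigma$ and $V_n\preceq\sigma^2I$. $\square$

### C.3 Proof of Theorem 3.2

Part (i) was proved above.

**Proof of (ii).** Under (2), every square-integrable $f$ satisfies

$$\|\mathsf E[f\phi^{\otimes3}]\|^2\le C\big(\mathsf Ef^2+q\|\mathsf E[f\phi]\|^2\big).\tag{C.7}$$

It suffices to check this for $A=I$. Expand each entry of $\phi^{\otimes3}$ into products of centered powers of distinct $\xi_j$. Products with different index sets are orthogonal. Each index set occurs a bounded number of times, apart from constants and the terms $\xi_k$ arising from $\xi_j^2\xi_k$. These occur $O(q)$ times each. Bessel's inequality gives (C.7).

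By (C.5) and (C.7), $\|\mathsf E[f_j\phi^{\otimes3}]\|\le C$. Apply (C.7) to $f_5$ times each entry of $\phi\phi^\top$ and sum. This gives $\|\mathsf E[f_5\phi^{\otimes5}]\|\le Cq$.

The parts of $F_{\widetilde Z}$ of degrees 3 and 5 therefore have norm $O(q^{-3/2})$. Those of higher degree have norm $O(q^{-7/4})$. The linear part has norm $O(q^{-1})$ and is annihilated by $\nu_0$. Now (ii) follows from (C.3).

**Proof of (iii).** Here $\widetilde Z=Z$, and in $L_2$,

$$f_j-Z=-\tfrac j2Z(\|\phi\|^2/q-1)+O(q^{-1}).$$

By independence and the orthogonality of $z$, each coordinate of $\mathbb E[Z(\|\phi\|^2/q-1)\phi]$ is $O(q^{-3/2})$. Hence

$$\|f_j-Z\|_{L_2}=O(q^{-1/2}),\qquad\|\mathsf E[(f_j-Z)\phi]\|=O(q^{-1}).$$

By (C.3), the linear part of $F_Z$ contributes $O(q^{-2})$ to $\nu(F_Z)$. In degrees 3 and 5, replacing $f_j$ by $Z$ changes $F_Z$ by $o(q^{-3/2})$ in norm. This follows from (C.7) and Lemma A.1, respectively.

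A nonzero entry of $\mathbb E[Z\phi^{\otimes5}]$ must contain some $\xi_j$ at least three times and no $\xi_k$ exactly once. There are $O(q^2)$ such entries, each of size $O(q^{-1/2})$. So degree 5 contributes $o(q^{-3/2})$.

The tensor $\mathbb E[Z\phi^{\otimes3}]$ is diagonal, with non-intercept entries $(q-1)^{-1/2}\mathbb E[z(\xi)\xi^3]$. Put $H_3(w)=q^{-1/2}\sum_j\mathrm{He}_3(w^{(j)})$, where the sum is over the non-intercept coordinates of $w$. Then

$$q^{3/2}B_Z=\tfrac16bc_0\,\mathbb E[z(\xi)\xi^3]\,\nu_0(H_3)+o(1).\tag{C.8}$$

It remains to compute $\nu_0(H_3)$. We have

$$\mathsf E\|\partial^2H_3\|_G^2=36q^{-1}\sum_j\mathsf E(\hat\phi^{(j)})^4=O(q^{-2}).$$

By (C.2), the images of $H_3$ under $\mathcal T_{02}$, $\mathcal T_{12}$ and $\mathcal T_{22}$ have norm $o(1)$. Since $q\,\mathsf E[\ell\hat\phi\hat\phi^\top]=\ell_*I+o(1)$ in operator norm,

$$\mathcal T_{11}H_3=-\tfrac32v\ell_*^2H_3+o(1).$$

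Finally, $\mathcal T_{03}H_3=6c_{03}(\ell_*)\mathbb E\xi^3+o(1)$.

The functional $\nu_0$ is bounded, fixes constants and vanishes on $(\mathcal D+\mathcal B)H_3$. Therefore

$$\nu_0(H_3)\to\tfrac13(2\pi-1)\ell_*\,\mathbb E\xi^3 .$$

Substituting this and $\ell_*=2bc_0/v$ into (C.8) gives (3). $\square$

### C.4 Proof of Theorem 3.3

By (C.6), for every $Z$ with $\mathbb EZ^2\le C$,

$$\mathbb E\Big(\frac1n\sum_iT_iZ_i-\pi\,\mathbb EZ\Big)^2\le C(n^{-1}+q^{-2}).\tag{C.9}$$

The analogous bound holds for the control arm. Thus $n_1/n\to\pi$ in probability, and the arm means and variances are consistent.

Suppose that $q=o(n)$. Apply (C.9) to the coordinates of $\phi$ and $\phi Y^\circ(a)$. This gives $\|\widehat g-\Sigma\beta\|=o_P(1)$.

Tikhomirov (2018, Theorem 1) treats centered isotropic vectors whose one-dimensional projections have a uniformly bounded moment of some order above two. His result implies that their sample covariance is consistent in operator norm if $q\to\infty$, $q/n\to0$, and the largest squared norm in the sample is $o_P(n)$. Applying it to $\Sigma^{-1/2}\phi_i$ with independent random signs gives $\|\widehat\Sigma-\Sigma\|_{\rm op}=o_P(1)$. Since $\|V_n\|_{\rm op}=o(n)$, we conclude that $\widehat\varsigma^2-\varsigma_n^2=o_P(1)$.

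**Proof of (i).** In each of the three cases, $\sqrt nB_Z\to0$ uniformly over $\mathbb EZ^2\le C$. Take

$$Z=\frac{Y^\circ(1)}\pi+\frac{Y^\circ(0)}{1-\pi},\qquad W=Y^\circ(1)-Y^\circ(0).$$

By (C.6), the sums $\sum_i\eta_iY_i^\circ(a)$ are $O_P(\sqrt n)$. Hence

$$\sqrt n(\widehat\tau-\tau)=\frac1{\sqrt n}\sum_i(\eta_iZ_i+W_i)+o_P(1)=\frac1{\sqrt n}\sum_i(D_i+W_i)+o_P(1).$$

By Section C.2, the conditional variance of the last sum is $\sigma_Z^2+\mathbb EW^2+o_P(1)=\varsigma_n^2+o_P(1)$. The martingale central limit theorem gives the normal limit. The coverage statements follow from $V_n\preceq nv\Sigma$ and the consistency proved above.

**Proof of (ii).** Both variance estimators converge to $\mathbb Ez^2(\xi)/v$, and

$$\sqrt n\,\widehat\tau=\{1+o_P(1)\}\frac1{v\sqrt n}\sum_i\eta_iZ_i+o_P(1).$$

By Theorem 3.1, the studentized statistic is, up to a factor $1+o_P(1)$, an asymptotically standard normal variable plus $\sqrt nB_Z/\{v\,\mathbb Ez^2(\xi)\}^{1/2}$. By (3), this term has a finite nonzero limit in the first case and diverges in the second. $\square$

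### C.5 Proof of Proposition 4.1

Under (2), Assumption 2 follows from the moment bound for quadratic forms in independent variables (Bai and Silverstein, 2010, Lemma B.26). Rosenthal's inequality handles the terms involving the intercept.

Let $\varphi_j$ be the characteristic function of $\xi_j$, and let $y=A^\top(\phi_1-\phi_2)$. Then

$$|\varphi(t(\phi_1-\phi_2))|=\prod_j|\varphi_j(ty_j)| .$$

By Assumption 2, $\max_j|y_j|\prec1$. For any fixed set containing a positive fraction of the indices, the sum of $y_j^2$ over that set is at least $cq$ on an overwhelming event.

(a) A unit-variance variable with bounded density satisfies $|\varphi_j(s)|\le e^{-c\min\{s^2,1\}}$. The product is therefore at most $e^{-c\min\{qt^2,1\}}$.

(b) The moment bounds give $|\varphi_j(s)|\le e^{-cs^2}$ for $|s|\le c$. This proves the required inequality for $|t|\le n^{-\epsilon'}$, for any fixed $\epsilon'>0$. It suffices to take $\epsilon_0<\epsilon$.

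(c) The argument for (b) covers $|t|\le q^{-1/4}$. For larger $|t|$, consider

$$f_w(t)=\mathbb E|\varphi(t(\phi_1-\phi_2))|^2=\prod_j\mathbb E\cos(tw_j\xi_j^{s}\xi_j^{s\prime}),$$

where $\xi_j^s,\xi_j^{s\prime}$ are independent symmetrizations of $\xi_j$. Averaging over $w_j\in[1,2]$ bounds each factor by $1-c\min\{t^2,1\}$. Hence the average over $w$ of $\int_{q^{-1/4}}^{n}f_w(t)\,dt$ is $O(e^{-c\sqrt q})$.

The function $f_w$ is $Cq$-Lipschitz. By Markov's inequality, its supremum on this interval is $O(e^{-c'\sqrt q})$ outside a set of weights of measure $O(e^{-c'\sqrt q})$. A second use of Markov's inequality gives Assumption 3.

(d) The covariance of $X$ has eigenvalues in $[c,C]$, and its law satisfies a dimension-free Poincaré inequality. Thus $\|f-\mathbb Ef\|_{L_r}\le C_r\|\nabla f\|_{L_r}$. Applying this first to linear and then to quadratic functions gives Assumption 2.

The unit projections of $X$ are log-concave with variance of order one, so their densities are bounded. Hence

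$$|\varphi(t(\phi_1-\phi_2))|\le e^{-c\min\{t^2\|X_1-X_2\|^2,\,1\}}.$$

Since $\|X_1-X_2\|^2\ge cq$ on an overwhelming event, Assumption 3 follows. $\square$
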